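\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the State Feedback Stabilization Theorem\\
for Port-Hamiltonian Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chu and Mehrmann characterized, by two rank conditions, the linear
time-invariant port-Hamiltonian descriptor systems that a
structure-preserving state feedback can make regular, of index at most one,
and asymptotically stable. We give a short proof of their theorem. It uses a
closed formula for the feedback, for which the closed-loop dissipation matrix
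is a sum of positive semidefinite terms, and it avoids their condensed forms.
The same formula also yields their criterion for strict passivity, understood
as positive definiteness of the closed-loop dissipation matrix.
\end{abstract}

{\bf Keywords:} Port-Hamiltonian descriptor system, state feedback, damping
injection, regularity, index, asymptotic stability, strict passivity.

{\bf AMS subject classification:} 93B52, 93D15, 15A22

\section{Introduction}\label{sec:intro}

The subject of this note is the linear time-invariant port-Hamiltonian (pH)
descriptor system
\begin{equation}\label{sys}
\begin{aligned}
E\dot x&=(J-R)x+(G-P)u,\\
y&=(G+P)^Tx+(S+N)u,
\end{aligned}
\end{equation}
with state $x$, input $u$ and output $y$. Here $E,J,R\in\R^{n\times n}$,
$G,P\in\R^{n\times m}$ and $S,N\in\R^{m\times m}$, and being pH means that
\begin{equation}\label{ph}
E=E^T\ge0,\quad J=-J^T,\quad N=-N^T,\quad
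W=W^T=\begin{bmatrix}R&P\\P^T&S\end{bmatrix}\ge0.
\end{equation}
We write $M\ge0$ for positive semidefinite and $M>0$ for positive definite
symmetric matrices, and we abbreviate
\[
A=J-R,\qquad B=G-P,\qquad D=S+N.
\]

Models of this type arise in energy-based modeling, see
\cite{BeaMXZ18,MehU23,SchJ14}. The \emph{dissipation matrix} $W$ measures the
loss of the energy $\frac12x^TEx$, and $W\ge0$ makes the system passive.
However, $W$ may be singular, and the pencil $sE-A$ may be singular, have
index two, or have eigenvalues on the imaginary axis \cite{MehMW18}. One would
like to remove these defects by feedback without losing \eqref{ph}.

Under a state feedback $u=Fx+v$ with $F\in\R^{m\times n}$, the system becomes
\begin{equation}\label{cl}
\begin{aligned}
E\dot x&=(\tilde J-\tilde R)x+(\tilde G-\tilde P)v,\\
y&=(\tilde G+\tilde P)^Tx+(S+N)v,
\end{aligned}
\end{equation}
where
\[
\begin{aligned}
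\tilde J&=J+\tfrac12(BF-F^TB^T),&\qquad \tilde G&=G+\tfrac12(DF)^T,\\
\tilde R&=R-\tfrac12(BF+F^TB^T),&\qquad \tilde P&=P+\tfrac12(DF)^T.
\end{aligned}
\]
We put
\[
\tilde A=\tilde J-\tilde R=A+BF,\qquad
\tilde W=\begin{bmatrix}\tilde R&\tilde P\\ \tilde P^T&S\end{bmatrix}.
\]
Since $\tilde J$ is skew-symmetric, \eqref{cl} is pH exactly when
$\tilde W\ge0$. As in \cite{ChuM24b}, we call it \emph{strictly passive} if
$\tilde W>0$, and \emph{asymptotically stable} if the finite eigenvalues of
$sE-\tilde A$ have negative real parts. Chu and Mehrmann \cite{ChuM24b} posed
and answered two questions.
\begin{itemize}
\item[] \textbf{Question 1}: For which systems \eqref{sys} can $F$ be chosen
so that \eqref{cl} is pH, regular, of index at most one, and asymptotically
stable?
\item[] \textbf{Question 2}: For which systems \eqref{sys} can $F$ be chosen
so that \eqref{cl} is pH, regular, of index at most one, and strictly passive?
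\end{itemize}

Their main theorem is the answer to Question~1. Its proof brings $D$ to a
condensed form, reduces $R$ and two parts of $B$ simultaneously, and determines
the feedback block by block. The pencil is then treated by two lemmas, each with
a further condensed form, which in turn rest on a lemma from \cite{ChuM24a}. We
know of no other proof for general $D$. For $D=0$, stabilization by output
feedback is characterized in \cite{ChuM24a}. Shi and Zhang
\cite[Theorem~3.1]{ShiZ25} show, also by block decompositions and the same
lemma, that every positive definite gain works whenever that problem is
solvable.

Our proof replaces these reductions by one feedback formula, \eqref{F0}, and
one identity, \eqref{sos}. The theorems are those of Chu and Mehrmann, and
several ingredients are known as well. The first term of \eqref{F0} and the
matrix $R_0$ in \eqref{R0} are coordinate-free versions of the blocks
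$F_1,F_2$ and of the matrix in inequality (18) of \cite{ChuM24b}, and our
necessity argument follows theirs. The second term of \eqref{F0} is classical
damping injection, see e.g.\ \cite{SchJ14}, restricted to the kernel of $D$.
Testing a dissipative pencil on a null vector and taking real parts is a
standard device, see \cite{GilMS18,MehMW18} and
\cite[Appendix~B]{FauMPSW22}. Our contribution is the observation that this
damping term can take the place of the blockwise construction in
\cite{ChuM24b}. The pH property then follows by completing a square, and
stability and the index can be read off from left null vectors.

Section~\ref{sec:prelim} contains the notation and three short lemmas.
Section~\ref{sec:main} proves the two theorems, and
Section~\ref{sec:conclusions} gives concluding remarks.

\section{Preliminaries}\label{sec:prelim}

We write $\C_-$ for the open left half plane, $\C_0$ for the imaginary axis,
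and $z^H$ for the conjugate transpose of $z$. For a real matrix $M$, the
Moore--Penrose inverse is $M^{(+)}$, and $\cS_\infty(M)$ and $\cR(M)$ are
matrices, possibly empty, whose columns are orthonormal bases of the kernel
$\ker M$ and of the range $\im M$. We often use that $M\ge0$ and $z^HMz=0$
imply $Mz=0$.

The first lemma is the usual test for index at most one, see e.g.\
\cite{KauNC89}. We include the proof for symmetric $E$.

\begin{lemma}\label{lem:index}
Let $E,X\in\R^{n\times n}$ with $E=E^T$, and let $T=\cS_\infty(E)$. The pencil
$sE-X$ is regular and of index at most one if and only if
$\rank\begin{bmatrix}E&XT\end{bmatrix}=n$.
\end{lemma}

\begin{proof}
By the Weierstrass canonical form, the pencil is regular and of index at most
one if and only if $\det(sE-X)$ is a nonzero polynomial of degree $r=\rank E$.
In an orthonormal basis ending with the columns of $T$ we have
$E=\diag(E_1,0)$ with $E_1$ nonsingular. So the degree is at most $r$, and the
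coefficient of $s^r$ is $\det(E_1)\det(-T^TXT)$. Finally, the left null vectors
of $\begin{bmatrix}E&XT\end{bmatrix}$ are the vectors $Tw$ with $w^HT^TXT=0$.
\end{proof}

From now on \eqref{ph} is assumed. Let $\Pi=I-D^{(+)}D$ be the orthogonal
projector onto $\ker D$, and set
\begin{equation}\label{split}
K=BD^{(+)},\qquad \hat B=\begin{bmatrix}KS&B\Pi\end{bmatrix},
\qquad\text{so that}\qquad B=KD+B\Pi.
\end{equation}
The next lemma shows that a structure-preserving feedback acts on the state
equation only through $\hat B$.

\begin{lemma}\label{lem:range}
\textup{(i)} We have $\im P^T\subseteq\im S\subseteq\im D$.

\textup{(ii)} If $F$ is such that $\tilde W\ge0$, then every $z\in\C^n$ with
$z^H\hat B=0$ satisfies $z^H\tilde A=z^HA$.
\end{lemma}

\begin{proof}
(i) Let $u\in\R^m$. If $D^Tu=0$, then $u^TSu=u^TD^Tu=0$, so $Su=0$. If $Su=0$,
then the quadratic form of $W$ vanishes at
$\left[\begin{smallmatrix}0\\u\end{smallmatrix}\right]$, so $Pu=0$. Hence
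$\ker D^T\subseteq\ker S\subseteq\ker P$. Now take orthogonal complements.

(ii) Applying (i) to both \eqref{sys} and \eqref{cl} gives
$DF=2(\tilde P-P)^T=SY$ for some matrix $Y$. By \eqref{split},
$\tilde A-A=BF=KSY+B\Pi F$, and $z^H$ annihilates both terms.
\end{proof}

The feedback that we use is
\begin{equation}\label{F0}
F_0=-2D^{(+)}(P+KS)^T-\Pi B^T.
\end{equation}
To describe its effect, let
\begin{equation}\label{R0}
R_0=\begin{bmatrix}I&K\end{bmatrix}W\begin{bmatrix}I&K\end{bmatrix}^T
=R+KP^T+PK^T+KSK^T\ge0.
\end{equation}

\begin{lemma}\label{lem:sos}
For $F=F_0$ we have
\begin{equation}\label{sos}
\tilde W=\begin{bmatrix}R_0+B\Pi B^T&0\\0&0\end{bmatrix}
+\begin{bmatrix}K\\-I\end{bmatrix}S\begin{bmatrix}K\\-I\end{bmatrix}^T\ge0,
\end{equation}
and every $z\in\C^n$ with $z^H\tilde Rz=0$ satisfies $z^H\hat B=0$ and
$z^H\tilde A=z^HA$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:range}(i), the columns of $(P+KS)^T$ lie in $\im D$, where
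$DD^{(+)}$ acts as the identity. Since $D\Pi=0$, we get $DF_0=-2(P+KS)^T$.
Also $BF_0=-2K(P+KS)^T-B\Pi B^T$ by the definition of $K$. Therefore
\[
\tilde P=-KS,\qquad \tilde R=R_0+KSK^T+B\Pi B^T,
\]
which is \eqref{sos}. All three terms of $\tilde R$ are positive semidefinite.
So $z^H\tilde Rz=0$ forces $SK^Tz=0$ and $\Pi B^Tz=0$, that is, $z^H\hat B=0$.
Lemma~\ref{lem:range}(ii) then gives $z^H\tilde A=z^HA$.
\end{proof}

\section{Main Results}\label{sec:main}

We start with the answer to Question~1. The equivalence is
\cite[Theorem~5]{ChuM24b}.

\begin{theorem}\label{thm:stab}
Let \eqref{sys} satisfy \eqref{ph}. The following statements are equivalent.
\begin{itemize}
\item[\textup{(a)}] For some $F\in\R^{m\times n}$, the system \eqref{cl} is pH
and the pencil $sE-(\tilde J-\tilde R)$ is regular, has index at most one, and
has all finite eigenvalues in $\C_-$.
\item[\textup{(b)}] With $A=J-R$, $B=G-P$ and $D=S+N$,
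\begin{align}
\rank\begin{bmatrix}sE-A&BD^{(+)}\cR(S)&B\cS_\infty(D)\end{bmatrix}&=n
\quad\text{for all }s\in\C_0,\label{c1}\\
\rank\begin{bmatrix}E&A\cS_\infty(E)&BD^{(+)}\cR(S)&B\cS_\infty(D)\end{bmatrix}
&=n.\label{c2}
\end{align}
\end{itemize}
If \textup{(b)} holds, then one may take $F=F_0$ in \textup{(a)}.
\end{theorem}

\begin{proof}
Let $T=\cS_\infty(E)$. The last two block columns in \eqref{c1} and \eqref{c2}
span the range of $\hat B$, so we may replace them by $\hat B$.

(a)$\Rightarrow$(b). Let $s\in\C_0$ and
$z^H\begin{bmatrix}sE-A&\hat B\end{bmatrix}=0$. Lemma~\ref{lem:range}(ii) gives
$z^H(sE-\tilde A)=0$, so $z=0$ by (a). In the same way,
$z^H\begin{bmatrix}E&AT&\hat B\end{bmatrix}=0$ gives
$z^H\begin{bmatrix}E&\tilde AT\end{bmatrix}=0$, so $z=0$ by (a) and
Lemma~\ref{lem:index}.

(b)$\Rightarrow$(a). Take $F=F_0$. By \eqref{sos}, the closed loop is pH.

Suppose that $z^H(sE-\tilde A)=0$, where $s=\alpha+i\omega$ with $\alpha\ge0$
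and $\omega\in\R$. Multiplying by $z$ and taking the real part gives
\[
\alpha\,z^HEz+z^H\tilde Rz=0.
\]
Both terms are nonnegative, so $\alpha Ez=0$ and $z^H\tilde Rz=0$.
Lemma~\ref{lem:sos} now gives
$z^H\begin{bmatrix}i\omega E-A&\hat B\end{bmatrix}=0$, and $z=0$ by \eqref{c1}.
Thus the pencil is regular and its finite eigenvalues lie in $\C_-$.

Suppose next that $z^H\begin{bmatrix}E&\tilde AT\end{bmatrix}=0$. Then $z=Tw$
for some $w$, so
\[
z^H\tilde Rz=-\re\,(z^H\tilde ATw)=0.
\]
Lemma~\ref{lem:sos} gives $z^H\begin{bmatrix}E&AT&\hat B\end{bmatrix}=0$, and
$z=0$ by \eqref{c2}. By Lemma~\ref{lem:index}, the index is at most one.
\end{proof}

The identity \eqref{sos} also settles Question~2. The criterion is
\cite[Theorem~6]{ChuM24b}. For $S>0$, the matrix $F_0$ is the feedback given
there, and the argument below is essentially the one given there.

\begin{theorem}\label{thm:pass}
Let \eqref{sys} satisfy \eqref{ph}. Some $F\in\R^{m\times n}$ makes \eqref{cl}
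strictly passive if and only if $S>0$ and
\begin{equation}\label{c3}
R+\tfrac12(G-P)D^{-1}(G+P)^T+\tfrac12(G+P)D^{-T}(G-P)^T>0.
\end{equation}
In that case $F=F_0$ makes \eqref{cl} strictly passive, regular, of index at
most one, and asymptotically stable.
\end{theorem}

\begin{proof}
Both sides of the equivalence imply $S>0$, so assume this. Then $D$ is
nonsingular by Lemma~\ref{lem:range}(i), so $\Pi=0$ and $KD=B$. It follows that
$KSK^T=\frac12(KB^T+BK^T)$. Since $2P+B=G+P$, the matrix in \eqref{c3} is
$R_0$. For every $F$,
\[
\begin{bmatrix}I&K\end{bmatrix}\tilde W\begin{bmatrix}I&K\end{bmatrix}^T
=R_0+\tfrac12(KD-B)F+\tfrac12F^T(KD-B)^T=R_0,
\]
so $\tilde W>0$ implies $R_0>0$.

Conversely, let $R_0>0$ and $F=F_0$. By \eqref{sos}, the quadratic form of
$\tilde W$ at $(x,v)$ is $x^TR_0x+(K^Tx-v)^TS(K^Tx-v)$, which is positive for
$(x,v)\ne0$. In particular $\tilde R>0$. In the two null vector arguments for
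(b)$\Rightarrow$(a) above, $z^H\tilde Rz=0$ therefore gives $z=0$ at once. This
proves the remaining claims.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

For pH descriptor systems \eqref{sys}--\eqref{ph}, both characterizations of
Chu and Mehrmann follow from the identity \eqref{sos}. The feedback $F_0$
always preserves the pH structure, and it solves each of the two design
problems whenever that problem is solvable. It is computed from $G$, $P$, $S$
and $N$ alone, so it need not be redesigned when $E$, $J$ or $R$ change, as long
as \eqref{ph} and the solvability conditions continue to hold.

For $D=0$ we have $P=0$, and the feedback reduces to $u=-y+v$. In general $F_0$
need not be an output feedback, so the output feedback problem with $D\ne0$
raised in \cite{ChuM24b} is not settled here. We have also not examined how
close $F_0$ comes to maximizing the distance to instability or to
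non-passivity.

\end{document}
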